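# Anchored Regret Testing: One Payoff-Based Rule for Every Bounded-Degree Network on Which Nash Equilibrium Can Be Learned Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

Players on a directed network of bounded degree start at a common date, randomize privately, and observe only their own actions and payoffs. We ask when every player's expected regret can be driven to zero, uniformly over a family of networks and over all games on them with a bounded number of actions. This is possible if and only if the networks do not contain arbitrarily deep binary trees of influence with branches of bounded length. One rule, which is told nothing about the network, succeeds whenever success is possible. The Cayley graph of a finitely generated group meets the condition exactly when the group is supramenable.

## 1 Payoff-based learning in large societies

Foster and Young (2006) showed that two people can learn Nash equilibrium without being aware of one another. Their rule, regret testing, is *radically uncoupled*: a player uses only her own past actions and payoffs. Someone who cannot see her opponents cannot count them either. Her few neighbors may have neighbors of their own, and so on without end. This paper determines the networks on which such a player can still expect to approach a best reply by a date that does not depend on the size of the society.

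Three matters separate the result from earlier work: the number of players, the class of games, and what the players know about the network.

Germano and Lugosi (2007) extended regret testing to generic games with finitely many players. Young (2009) and Babichenko (2012) gave other payoff-based rules under genericity assumptions. None of these guarantees is uniform in the number of players. Without a restriction on who affects whom, none could be, since even uncoupled learning then takes exponential time (Hart and Mansour, 2010; Babichenko and Rubinstein, 2017). Those lower bounds use exponentially large payoff tables and do not apply to networks of bounded degree.

On such networks, Hirvonen et al. (2021) obtain lower bounds for reaching exact pure equilibria of particular games. Hutchcroft, Rospuskova, and Tamuz (2026) study a pure coordination game. They show that local rules which treat the actions symmetrically can make the average inefficiency small exactly on amenable families of networks. We treat all games and seek a guarantee for each player. The dividing line is then different, and some amenable Cayley graphs fall on the wrong side of it.

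The closest precursor of our negative result is the Bayesian game of Simon and Tomkowicz (2018), in which a parity condition on a binary tree rules out measurable approximate equilibria. We adapt their idea to finite trees and to rules designed for each position in the network.

Our main contribution is the converse: *binary trees are the only obstruction, and in their absence the players need no prior knowledge of the network.* The difficulty is that influence may run one way, so a player may never hear from those she affects. Nor does the absence of such trees prevent neighborhoods from growing exponentially.

Several of our tools are borrowed. Actions serve as signals in Hart and Mas-Colell (2006) and Babichenko (2012), and discontent spreads between players in Young (2009). Clustering around random leaders goes back at least to Linial and Saks (1993), and we choose leaders by correlated sampling in the manner of Kleinberg and Tardos (2002).

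## 2 Anchored regret testing

We describe the rule first and fix its parameters in Section 3.4. Time is divided into stages $k=2,3,\dots$, and stages into days. A player enters each stage with a *standing strategy*, initially uniform. She stays close to it while she looks for its successor.

**Step 1: trials.** Each day she has a *trial strategy* $z$. Let $\bar y$ be her standing strategy mixed with the uniform distribution, the latter having weight $1/k$. For each $\lambda\in\{0,1/k^2,\dots,k/k^2\}$ she plays $(1-\lambda)\bar y+\lambda z$ for $s$ periods. She estimates the value of each action by adding up the payoffs it earned and dividing by $s$ times its probability. She fits a polynomial of degree at most $k$ to these $k+1$ estimates and evaluates it at $\lambda=1$. The result estimates what the action would earn if everyone else played their trial strategies outright. All the remaining steps are carried out through such trials.

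**Step 2: listening.** She draws a name uniformly from $\{1,\dots,\nu\}$. One day is devoted to each map $\phi$ from names to $\{1,\dots,k\}$. On that day a player named $i$ tries action $\phi(i)$, or her last action if she has fewer. A name $i$ is *audible* to her if, for one of her actions, two maps that differ only at $i$ produce estimates more than $4\eta$ apart.

Players can now broadcast. To send one bit, they devote a day to each triple $(i,\phi,\phi')$ in which the maps differ only at $i$. A player named $i$ follows $\phi$ or $\phi'$ according to her bit, and all others follow $\phi$.

**Step 3: anchoring.** The players relay their names, the names audible to them, and $b$ random binary digits each. From what reaches her, each player decides whether to be an *anchor* for this stage. Section 3.3 explains how.

**Step 4: regret testing.** A *hat* is a mixed strategy whose probabilities are multiples of $1/h$. Each player draws a hat uniformly, and $T$ rounds follow. In round $j$ everyone tries her hat for a day. A non-anchor whose estimated regret exceeds $(1+j/T)/k$ raises an alarm. Alarms are broadcast $P$ times, and non-anchors repeat any alarm they hear. Every non-anchor who raised or heard an alarm then draws a new hat. After round $T$, each player's hat becomes her standing strategy.

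Anchors give up optimizing for one stage so that the others face finite problems. Each player must therefore be unlikely to be an anchor, and yet every long chain of influence must contain one.

## 3 The main result

A *network* is a finite or countable directed graph without loops. Opposite arcs are allowed. In a *game on the network*, each player $v$ has finitely many actions and a payoff $u_v\in[0,1]$. The payoff depends at most on her own action and the actions of the players $w$ with an arc $w\to v$. Her *regret* at the mixed profile $x$ is
$$R_v(x)=\max_a u_v(a,x_{-v})-u_v(x).$$

The game is played at dates $t=1,2,\dots$. A *radically uncoupled rule* gives the mixed strategy $x_v(t)$ as a measurable function of the player's number of actions, her own past actions and payoffs, and a private random variable. The private variables are independent, and actions are drawn independently given $x(t)$.

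Throughout, a *family* is a set of networks whose in-degrees and out-degrees have a common bound $\Delta$.

**Definition 1.** *An $(L,d)$-pyramid is obtained from the complete binary tree of depth $d$, with arcs pointing toward the root, by subdividing each arc into a path of at most $L$ arcs. A family is flat if for every $L$ there is a $d$ such that none of its networks contains an $(L,d)$-pyramid as a subgraph.*

**Theorem 1.** *The parameters of anchored regret testing can be fixed once and for all so that the following holds. For every flat family $\mathcal G$ and every $M$, if all players use the rule, then*
$$\lim_{t\to\infty}\ \sup\ E\,R_v(x(t))=0,$$
*where the supremum is over networks in $\mathcal G$, games on them with at most $M$ actions per player, and players $v$.*

**Theorem 2.** *Suppose that a network contains an $(L,d)$-pyramid. Assign any radically uncoupled rules to its players, possibly depending on the network and on their positions. For every date $t\le d/4$ there are a two-action game on the network and a player $v$ with*
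$$E\,R_v(x(t))>(2500L)^{-2}.$$

**Corollary 1.** *For a family $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is flat.*
2. *The conclusion of Theorem 1 holds for $\mathcal G$ and every $M$.*
3. *For every $\epsilon>0$ there is a date $t$ such that, on each network in $\mathcal G$, some assignment of radically uncoupled rules gives every player expected regret at most $\epsilon$ at date $t$ in every two-action game.*

Indeed, Theorem 1 says that 1 implies 2, which plainly implies 3. Theorem 2 shows that 3 implies 1.

**Remark 1.** An $(L,d)$-pyramid has at least $2^d$ players within $Ld$ steps of its root. Hence any family with a common subexponential bound on neighborhood growth is flat. This covers finite and infinite lattices of a fixed dimension. It also covers all games with a fixed finite number of players, generic or not.

**Remark 2.** Flat networks can grow exponentially. Consider the infinite tree, directed toward its root, in which a player at level $i$ has one in-neighbor if $(i\bmod 4^j)\ge4^j-j$ for some $j\ge1$, and two otherwise. At most $4n/9$ of the first $n$ levels fail to branch. However, runs of $L$ such levels recur with period $4^L$, so the tree is flat.

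**Remark 3.** The results concern what is possible. The rule is much more elaborate than regret testing, it relies on a common starting date, and we claim no useful rate. It transmits names, random digits, and alarms through payoffs, but no payoff tables. Theorem 2 uses the absence of public randomness and the requirement that every player do well. Its games also leave the arcs outside the pyramid inactive, so it does not settle the case in which all influence is known to be mutual.

### 3.1 Proof sketch

Suppose every long path contains an anchor. Each non-anchor then depends on boundedly many other non-anchors, and Step 4 is a finite random search. The real problem is to choose the anchors when each player can hear only from those upstream of her.

We give each player a *rank*, which measures how long a random walk can move upstream from her while spreading out at a steady exponential rate. A large rank yields a deep pyramid, so ranks are bounded in a flat family.

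Now suppose a nearby upstream player has rank at least that of $v$. Their two walks must nearly coincide, for otherwise mixing them would raise the rank of $v$. The two players can therefore select the same upstream leader with high probability. It follows that a path which changes leader frequently must climb in rank, and so must be short.

This leaves the paths that keep one leader for a long time. We delete the arcs between players with different leaders and repeat the construction $m$ times, at decreasing scales. The deleted arcs form $m$ disjoint classes, and cutting any one class bounds all paths. A common coin can choose that class. Finally, one more layer of leaders supplies the common coin wherever it is needed.

### 3.2 Certificates and rank

Fix a network $H$ with degrees at most $\Delta$. Let $B_r(v)$ be the set of players from whom $v$ can be reached in at most $r$ steps, and let $H_r(v)$ be the subgraph it induces. Then $|B_r(v)|\le(\Delta+1)^r$, and the same bound holds downstream.

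Fix an integer $N\ge1$ and $\theta\in(0,1/8]$. We work with nonnegative vectors indexed by players, under the Euclidean norm. The zero vector is the *certificate of depth* $0$ at every player. A *certificate of depth $i+1$ at $v$* is a vector
$$\xi=\theta\mathbf 1_v+(1+\theta)\frac{\xi'+\xi''}{2}\qquad\text{with }\|\xi\|\le1, \tag{1}$$
where $\xi'$ and $\xi''$ are certificates of depth $i$ at players of $B_N(v)$, not necessarily distinct. The *rank* $\operatorname{rk}(v)$ is the supremum of the depths of the certificates at $v$.

Three facts follow by induction on depth.

- There are finitely many certificates of depth $i$ at $v$, and they are supported on $B_{Ni}(v)$.
- Each of them dominates, coordinatewise, a certificate at $v$ of every smaller depth.
- Ranks cannot rise when we pass to a subgraph, decrease $N$, or increase $\theta$.

**Lemma 1.** *Suppose all ranks are finite, and let $\xi_v$ be a certificate of depth $\operatorname{rk}(v)$ at $v$. Then $\|\xi_v\|\ge1-2\theta$. If $w\in B_N(v)$ and $\operatorname{rk}(w)\ge\operatorname{rk}(v)$, then $\|\xi_v-\xi_w\|\le4\sqrt\theta$.*

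**Proof.** Let $\xi'\le\xi_w$ be a certificate of depth $\operatorname{rk}(v)$ at $w$. Combining $\xi_v$ and $\xi'$ as in (1) must violate the norm bound. Hence
$$\Big\|\frac{\xi_v+\xi_w}2\Big\|\ge\Big\|\frac{\xi_v+\xi'}2\Big\|>\frac{1-\theta}{1+\theta}\ge1-2\theta .$$
Taking $w=v$ gives the first claim. The parallelogram law gives $\|\xi_v-\xi_w\|^2\le4-4(1-2\theta)^2\le16\theta$. ∎

The next lemma is the only place where flatness enters the proof of Theorem 1. It is in the spirit of Benjamini and Schramm (1997), who find expanding trees inside expanding undirected graphs.

**Lemma 2.** *For every $\Delta,N,\theta$ there is a $K$ such that, if some rank in $H$ exceeds $10K(d+2)$, then $H$ contains a $(60K,d)$-pyramid. Consequently, for fixed $N$ and $\theta$, ranks are bounded on any flat family.*

**Proof.** *(a) A walk that spreads out.* Unfold a certificate of depth $D+1$ into a binary tree. Each node carries a player and a certificate, and its children carry the two certificates used in (1). Starting from any node, choose successive children by fair coins. Let $\mu_i$ be the law of the player reached after $i$ choices.

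By (1), the starting node's certificate dominates $\theta(1+\theta)^i\mu_i$, as long as we stay within the first $D$ generations of the tree. Thus
$$\mu_i(y)\le\theta^{-1}(1+\theta)^{-i}\quad\text{for every player }y.$$

Join each node's player to each child's player by a walk of exactly $N$ steps, where a step either stays put or moves against an arc. We call a sequence of choices, together with the resulting walk $X_0,X_1,\dots$, an *ascent*. It is *plain* if the choices are made by fair coins.

If $X_n=y$, then the player at the next node lies in $B_N(y)$. So for a plain ascent, a multiple $i$ of $N$, and $i+n\le DN$,
$$\Pr(X_{i+n}=y\mid\text{the ascent up to step }i)\le C\kappa^n, \tag{2}$$
where $C=(\Delta+1)^N/\theta$ and $\kappa=(1+\theta)^{-1/N}<1$.

*(b) A branching walk without distant collisions.* Let $K$ be a large multiple of $N$. Let $\mathbb T_j$ be the complete binary tree of depth $j$ with every edge divided into $10K$ steps. We call its vertices *points*, and the vertices of the undivided tree *forks*.

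A *branching ascent* assigns an ascent to each branch of $\mathbb T_j$, consistently on common initial segments. It defines a map $f$ from points to players. It is *good* if points more than $2K$ apart have different images.

We claim that from every node with $10Kj$ steps available there is a random good branching ascent with the following property. Along each branch, for each $i\le j$, the law of the first $10Ki$ steps is at most $2^i$ times the plain law.

The case $j=0$ is trivial. For the inductive step, take two independent plain ascents of $10K$ steps. Continue them independently by the branching ascents already constructed for $j-1$. Write $a_n=2^{n/(10K)}$. There are at most $2a_n$ points at height $n$, and the law of the ascent up to any one of them is at most $a_n$ times the plain law. Goodness can fail in only two ways.

First, points in different halves may collide, the higher of them having height $n>K$. By independence and (2), this has probability at most
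$$\sum_{n>K}4(n+1)a_n^3\,C\kappa^n .$$
Second, a point on one of the first two edges may collide with a point $n>2K$ steps above it. Apply (2) at the first multiple of $N$ not below the lower point. The probability is at most
$$(10K+1)\sum_{n>2K}8a_n^2\,C\kappa^{n-N}.$$
Both bounds tend to zero as $K\to\infty$, independently of $j$. Fix $K$ so that their sum is at most $1/2$. Conditioning on goodness then at most doubles every probability, which proves the claim.

*(c) The pyramid.* Take a good $f$ on $\mathbb T_{d+2}$. Read each edge $e$ from its upper fork toward the root, and erase loops as follows. From the current point, pass to the lowest point of $e$ with the same image, and then move one step down unless the bottom has been reached. This gives a directed path $Q_e$ between the images of the two forks. Its players are represented by descending points of $e$, consecutive ones being at most $2K+1$ apart.

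Choose a player $c_e$ of $Q_e$ whose point is at least $4K$ from both ends of $e$. She splits $Q_e$ into an upper and a lower part. By goodness, she lies on no other $Q_{e'}$.

For each fork other than the root and the leaves, form a *region* from the three parts adjacent to it. Paths belonging to different edges can meet only at points within $2K$ of a common fork. Distinct regions are therefore disjoint, except that adjacent ones share a player $c_e$.

Within a region, the two upper players $c_e$ have no incoming arcs, and both can reach the lower one. Take a path from the first upper player to the lower one. Add a path from the second upper player, stopped when it meets the first path. The result is a directed Y with at most $30K$ arcs. The centers of the Y's in one half of $\mathbb T_{d+2}$, together with the paths joining them, form a $(60K,d)$-pyramid. ∎

### 3.3 Choosing the anchors

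Give each player an independent uniform random number, her *coin*. It can be split into as many independent coins as needed. A *local procedure of radius $\rho$* decides whether $v$ is an anchor from the rooted graph $H_\rho(v)$, taken up to isomorphism, and the coins of its players. Wherever the procedures below are undefined, the player is declared an anchor.

Paths are directed and do not repeat players. A path is *free* if it contains no anchor. We ignore ties between coins, which have probability zero.

Suppose that all ranks for $(N,\theta)$ are at most $D$. Order the players by one set of coins, and let $\xi_v$ be the lexicographically largest certificate of depth $\operatorname{rk}(v)$ at $v$. From other coins obtain independent unit exponential variables $E_u$. The *leader* $\ell(v)$ is the player $u$ who minimizes $E_u/\xi_v(u)^2$.

An arc is a *border* if its ends have different leaders. A player $v$ is *regular* if every $w\in B_N(v)$ with $\operatorname{rk}(w)\ge\operatorname{rk}(v)$ has the same leader as $v$. All of this can be determined within an upstream radius that depends only on $N$ and $D$.

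**Lemma 3.** *Suppose all ranks are at most $D$.*

1. *Each player is irregular with probability at most $16\sqrt\theta\,(\Delta+1)^N$.*
2. *A path without borders has at most $(\Delta+1)^{ND}$ players.*
3. *If a path consists of regular players, and each of its borderless subpaths has at most $N$ players, then it has at most $(D+1)N$ players.*

**Proof.** Let $v,w$ be as in Lemma 1, and put $p=\xi_v^2$ and $q=\xi_w^2$ coordinatewise. If $p_u,q_u>0$, both players choose $u$ with probability
$$\Big(\sum_y\max\{p_y/p_u,\ q_y/q_u\}\Big)^{-1}\ \ge\ \frac{\min\{p_u,q_u\}}{\sum_y\max\{p_y,q_y\}}.$$
Summing over $u$, we see that their leaders differ with probability at most
$$\frac{\sum_y|p_y-q_y|}{\sum_y p_y}\le\frac{\|\xi_v-\xi_w\|\,\|\xi_v+\xi_w\|}{(1-2\theta)^2}\le16\sqrt\theta .$$
A union bound over $w$ gives part 1. Part 2 holds because every player is within $ND$ steps downstream of her leader.

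For part 3, let $w\to v$ be a border with regular ends. Let $y$ have the largest rank in $B_{N-1}(w)$. Since $w$ is regular, $\ell(y)=\ell(w)\ne\ell(v)$. Since $v$ is regular and $y\in B_N(v)$, we must have $\operatorname{rk}(y)<\operatorname{rk}(v)$. So $v$ outranks everyone in $B_{N-1}(w)$.

Now split the path at its borders. The first players of successive pieces have strictly increasing ranks, so there are at most $D+1$ pieces. ∎

**Lemma 4.** *For each $n$ there are a number $P_n$ and a local procedure, which also uses one coin seen by everyone, with the following property. Given a flat family and $\epsilon>0$, for all sufficiently large $n$ and on every subgraph $H$ of a network in the family, each player is an anchor with probability at most $\epsilon$, and every free path has at most $P_n$ players.*

**Proof.** *(a) A fixed plan.* A *plan* is a list of positive integers $(m;D_1,\dots,D_m)$. It determines numbers $N_i$ and $\theta_i$ by
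$$N_m=1,\qquad N_{i-1}=(D_i+1)(m+1)^{N_iD_i},\qquad16\sqrt{\theta_i}\,(m+1)^{N_i}=m^{-2}.$$
It *fits* a network if, for each $i$, all ranks for $(N_i,\theta_i)$ are at most $D_i$. It then fits every subgraph. For a flat family and any $m$, Lemma 2 lets us choose $D_m,D_{m-1},\dots,D_1$ in turn so that the plan fits the whole family.

Suppose that $m\ge\Delta$ and the plan fits $H$. Put $H^1=H$. At level $i=1,\dots,m$, choose leaders in $H^i$ with parameters $(N_i,\theta_i)$ and fresh coins. Delete the borders to obtain $H^{i+1}$. The common coin selects a level $I$ uniformly. A player is an anchor if she is irregular at some level, or if a border of level $I$ points to her.

An arc is a border at no more than one level. Each player is therefore an anchor with probability at most $(\Delta+1)/m$.

A free path in $H^I$ has no border of level $I$. By part 2 of Lemma 3 it has at most $N_{I-1}$ players. If free paths in $H^{i+1}$ have at most $N_i$ players, then part 3 shows that free paths in $H^i$ have at most $(D_i+1)N_i\le N_{i-1}$. By downward induction, free paths in $H$ have at most $N_0$ players.

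*(b) Choosing the plan.* List the plans with all entries at most $n$ in order of nonincreasing $m$. Let there be $J$ of them, and let $Q$ bound their radii and their numbers $N_0$. Let $j(v,r)$ be the index of the first plan that fits $H_r(v)$. This index is nondecreasing in $r$, and $j(w,r)\le j(v,r+1)$ whenever $w\to v$.

An independent part of the common coin selects $r$ uniformly from $\{2Q+1,\dots,2Q+nJ\}$. Player $v$ is an anchor if $j(v,r)\ne j(v,r+1)$, or if plan $j(v,r)$ makes her one.

Fix $m\ge\Delta$. For large $n$ the list contains a plan with $m$ levels that fits the whole family. Then $j(v,r)$ is always defined, and the selected plan has at least $m$ levels. The anchor probability is at most $1/n+(\Delta+1)/m$.

Along a free path $j(\cdot,r)$ is nondecreasing. It cannot be constant on $Q+1$ consecutive players. If it were, and $v$ were the last of them, that plan would fit $H_r(v)$, which contains everything these players consult in applying it. This would contradict (a). So we may take $P_n=JQ$. ∎

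**Lemma 5.** *Lemma 4 remains true without the common coin, with different procedures and path bounds.*

**Proof.** *(a) Leaders supply the coin.* We may assume that $P_n$ is nondecreasing. Define $\vartheta_n$ by $16\sqrt{\vartheta_n}(n+1)^{P_n}=1/n$. Let $\Pi_n$ be the following procedure. Choose leaders with parameters $(P_n,\vartheta_n)$, make the irregular players anchors, and delete the borders. On the remaining graph run procedure $n$ of Lemma 4, with each player using a spare coin of her leader as the common coin.

Every component of the remaining graph has a single leader, so Lemma 4 applies to it. Fix a flat family and $\epsilon>0$. By Lemmas 3 and 4 there is an $n_0$ with the following property. If $n\ge n_0$ and the ranks for $(P_n,\vartheta_n)$ are at most $k$, then $\Pi_n$ has anchor probabilities at most $\epsilon/2$, and its free paths have at most $(k+1)P_n$ players.

*(b) Choosing $n$.* We now define the procedure with index $k$. Let $Q\ge(k+1)P_k$ bound the radii that $\Pi_1,\dots,\Pi_k$ need when ranks are at most $k$.

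For $n\le k$, call a player *$n$-deep* if her rank for $(P_n,\vartheta_n)$ exceeds $k$. Declare everyone $(k+1)$-deep. Let $e_n(v)\in[0,\infty]$ be the distance to $v$ from the nearest $n$-deep player upstream. Then $e_{n+1}\le e_n$, and $e_n$ rises by at most one along an arc. For $1\le n\le k$, player $v$ *follows* $\Pi_n$ if
$$e_n(v)>2nQ\quad\text{and}\quad e_{n+1}(v)\le(2n+3)Q. \tag{3}$$
She is an anchor if some procedure that she follows makes her one. This is a local procedure whose radius depends only on $k$.

She follows at most two procedures. Indeed, following $\Pi_n$ and $\Pi_{n'}$ with $n'\ge n+2$ would give
$$(2n+4)Q<e_{n'}(v)\le e_{n+1}(v)\le(2n+3)Q.$$
By Lemma 2, when $k$ is large nobody is $n_0$-deep, so only indices $n\ge n_0$ are followed. The first inequality in (3) ensures that the ranks she consults are at most $k$. Applying (a) to $H_Q(v)$, we find that her anchor probability is at most $\epsilon$.

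It remains to bound free paths. Let $n(v)$ be the largest $n$ with $e_n(v)>2nQ$. Consider a player $v$ and the next $Q$ players on a free path. All of them satisfy the second inequality in (3) for $n=n(v)$.

They cannot all satisfy the first. If they did, they would all follow $\Pi_n$, contradicting (a) on the subgraph induced by their upstream balls of radius $Q$. So one of them, say $w$, has $e_n(w)\le2nQ$, and hence $n(w)<n(v)$. Such a drop can occur at most $k-1$ times. Free paths therefore have at most $kQ$ players. ∎

### 3.4 Setting the learning parameters

In stage $k$, let $\rho$ and $P$ be the radius and path bound of procedure $k$ in Lemma 5. Put
$$U=(k+1)^P,\qquad h=4k^3,\qquad p=(h+1)^{-kU}.$$
Choose $T$ and $\eta$ so that
$$(1-p^U)^{\lfloor(T-1)/U\rfloor}\le1/k,\qquad\eta=1/(32k^2T). \tag{4}$$

Let $H$ be the *audible network*. It consists of the arcs $w\to v$ of the true network for which $w$'s name is audible to $v$. In Step 3 the players relay their data $\rho+1$ times, in messages of a fixed length sufficient for degrees up to $k$. The $b$ digits are the leading digits of fresh coins. Each player takes whichever decision procedure $k$ is more likely to make on $H$, given the digits she knows. If her messages are inconsistent, she becomes an anchor.

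The next lemma fixes the remaining parameters.

**Lemma 6.** *The numbers $\nu,b,s$ can be chosen as functions of $k$ so that the following holds whenever degrees and numbers of actions are at most $k$. For each player $v$, with probability at least $1-1/k$:*

1. *the players within $\rho+P+1$ steps upstream of $v$ have distinct names, and all their estimates in the stage are accurate to within $\eta$;*
2. *the players within $\rho+P$ steps upstream of $v$ receive every bit sent to them along $H$, and no inaudible in-neighbor can change any of their payoffs by more than $6\eta$;*
3. *the players within $P$ steps upstream of $v$ decide exactly as procedure $k$ does on $H$.*

**Proof.** The number of players involved is bounded in terms of $k$. Choose $\nu$ so that a repeated name has probability at most $1/(3k)$.

There are finitely many possible rooted graphs $H_\rho(w)$, and the coins are independent of $H$. By martingale convergence we can choose $b$ so that truncating the coins changes one of the relevant decisions with probability at most $1/(3k)$. The number of days in the stage is now determined.

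On any day, the expected payoff of an action is a polynomial in $\lambda$ whose degree is at most the in-degree. Its estimate at each value of $\lambda$ is an average of $s$ conditionally independent unbiased terms in $[0,2k^2]$. Extrapolation to $\lambda=1$ is a linear operation that depends only on $k$. By Chebyshev's inequality and a union bound, we can choose $s$ so that some relevant estimate errs by more than $\eta$ with probability at most $1/(3k)$.

Suppose that none of these failures occurs, which gives part 1. An audible name then belongs to a unique in-neighbor. An inaudible in-neighbor has influence at most $4\eta+2\eta$.

To decode a bit, the listener uses an action and a triple that made the sender's name audible. Her new estimate is within $2\eta$ of the earlier estimate corresponding to the bit sent. It is therefore more than $2\eta$ from the other one. This gives part 2. Each player $w$ in part 3 consequently learns $H_\rho(w)$ and its digits correctly, which completes the proof. ∎

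Given a flat family, let $\delta_k$ be the supremum of the anchor probabilities of procedure $k$ over all subgraphs of its networks. By Lemma 5, $\delta_k\to0$.

**Theorem 1 (restatement).** *Fix a flat family and a bound $M$ on the number of actions. For all sufficiently large $k$, every game and player under consideration, and every date $t$ in stage $k+1$,*
$$E\,R_v(x(t))\le\delta_k+\frac{4\Delta+9}{k}.$$

Stage lengths depend only on $k$, so this implies Theorem 1.

**Proof.** Take $k\ge\max\{\Delta,M\}$ large enough for the path bound of Lemma 5 to hold. Consider stage $k$. Suppose that the conclusions of Lemma 6 hold and that $v$ is not an anchor.

Let $W$ consist of the players joined to $v$ by a free path in $H$ ending at $v$. Then $|W|\le U$. Every audible in-neighbor of a member of $W$ is either in $W$ or an anchor. A member of $W$ redraws exactly when some member of $W$ with a free path to her raises an alarm.

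Consequently, as long as she does not redraw, none of her audible in-neighbors does. Over any such interval her regret at the profile of hats changes by at most $12k\eta$. Her estimate of that regret is accurate to within $2\eta$. By (4),
$$12k\eta+4\eta\le\frac1{2kT}. \tag{5}$$

Call a round *active* if a member of $W$ raises an alarm. In an inactive round nobody in $W$ redraws. The tolerance then rises by $1/(kT)$, so by (5) the next round is inactive too.

Call a member of $W$ *secure* if she has redrawn, and her regret immediately after her latest redraw was at most $1/(2k)$. By (5), a secure player does not raise an alarm.

Consider an active round, and condition on the past and on the new hats outside $W$. With all other hats fixed, the members of $W$ who redraw face a finite game, which has a Nash equilibrium. Rounding it to hats moves each strategy by at most $k/(2h)$ in total variation. This leaves regrets of at most $k(k+1)/h\le1/(2k)$.

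Each player has at most $(h+1)^k$ hats. Hence all those who redraw become secure with conditional probability at least $p$. Call this a *success*. It strictly increases the number of secure players, because whoever raised the alarm was not secure. After $U$ consecutive successes no round is active.

If round $T$ is active, then so were all earlier rounds, and no block of $U$ of them consisted entirely of successes. The bound $p$ is valid at each active round up to the first failure of the conclusions of Lemma 6. By (4), the probability that those conclusions hold, $v$ is not an anchor, and round $T$ is active is therefore at most $1/k$.

If round $T$ is inactive, the final regret of $v$ is at most $2/k+2\eta+12k\eta\le3/k$. Regrets never exceed one. So her expected regret at the new standing strategies is at most $\delta_k+5/k$.

Throughout stage $k+1$, every mixed strategy is within $2/k$ of the standing strategy in total variation. This changes her regret by at most $4(\Delta+1)/k$. ∎

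## 4 Networks on which learning fails

We now show that a pyramid defeats every assignment of rules. The games are strategically simple: each player in the pyramid has a strict best reply to any actions of those upstream. The trouble is that her best reply is far more sensitive to changes in upstream payoffs than her behavior at date $t$ can be.

**Proof of Theorem 2.** Let the actions be $\pm1$, and give constant payoffs to the players outside the pyramid. For each $v$ in the pyramid, independently draw a uniform sign $\sigma_v$ and a number $g_v$ uniform on $[0,1/2]$. Set
$$Z_v=\sigma_v\prod_{w\to v}a_w,\qquad u_v=\frac12+\frac{a_v(Z_v+g_v)}3,$$
where the product is over arcs of the pyramid and an empty product equals one.

Let $\omega_v$ comprise $\sigma_v$, $g_v$, and all of $v$'s private randomness, including that used to draw her actions. Her strategy and action at date $t$ depend only on the $\omega_w$ within $t-1$ steps upstream in the pyramid. There are fewer than $2^t$ of these.

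Put $\gamma=(2500L)^{-2}$. Suppose that every player in the pyramid has expected regret at most $\gamma$ at date $t$, averaging also over the game. We derive a contradiction.

*(a) Actions nearly obey the parity condition.* Let $y_v$ be the mean of $v$'s mixed strategy at date $t$, and let $z_v=\sigma_v\prod_{w\to v}y_w$. Dropping subscripts,
$$3R=|z+g|-y(z+g)\ge\big||z|-g\big|\,(1-|y|).$$
Since $g$ is independent of $z$, the first factor on the right is below $\sqrt\gamma$ with probability at most $4\sqrt\gamma$. Hence $E(1-|y|)\le7\sqrt\gamma$. This holds for every player in the pyramid, so $E(1-|z|)\le14\sqrt\gamma$.

Let $\chi=\pm1$ be the sign of $z$, with $\chi=1$ if $z=0$. Considering a deviation to $\chi$ gives
$$3R\ge(1-\chi y)(|z|+\chi g)\ge\tfrac12(1-\chi y)-2(1-|z|).$$
Therefore $1-yz\le6R+5(1-|z|)$, and
$$\Pr(a_v\ne Z_v)=\tfrac12E(1-y_vz_v)\le38\sqrt\gamma .$$

Now let $v$ be a vertex of the undivided binary tree, with children $v'$ and $v''$. Outside an event of probability $76L\sqrt\gamma<1/32$,
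$$a_v=\bar\sigma\,a_{v'}a_{v''}. \tag{6}$$
Here $\bar\sigma$ is the product of the signs of $v$ and of the interior players of the two connecting paths. The three factors in (6) depend on disjoint sets of the $\omega_w$.

*(b) Sensitivity grows toward the root.* Obtain $\omega^\alpha$ from $\omega$ by redrawing each $\omega_w$ independently with probability $1-e^{-\alpha}$. Define
$$S_v(\alpha)=E[a_v(\omega)\,a_v(\omega^\alpha)].$$
The orthogonal decomposition of a function of independent variables (O'Donnell, 2014, Chapter 8) gives
$$S_v(\alpha)=\sum_{j<2^t}q_je^{-j\alpha},\qquad q_j\ge0,\quad\sum_jq_j=1.$$
It follows that $S_v(\alpha)\ge e^{-2^t\alpha}$. By Jensen's inequality, $S_v(3\alpha/4)\le S_v(\alpha)^{3/4}$.

Applying (6) to both $\omega$ and $\omega^\alpha$ yields
$$S_v(\alpha)\le S_{v'}(\alpha)S_{v''}(\alpha)+1/8.$$
At a leaf, $a_v=\sigma_v$ outside an event of probability $1/32$, so $S_v(1)\le e^{-1}+1/8<1/2$. If both children of $v$ have $S(\alpha)\le1/2$, then
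$$S_v(3\alpha/4)\le2^{-3/2}+1/8<1/2.$$
By induction, the root satisfies $S((3/4)^d)\le1/2$. This forces $2^t(3/4)^d\ge\log2$. But $d\ge4t$ gives
$$2^t(3/4)^d\le(81/128)^t<\log2,$$
a contradiction. So some player's expected regret exceeds $\gamma$ on average over the games, and hence in at least one of them. ∎

We close with homogeneous networks. A group is *supramenable* if it has no nonempty paradoxical subset (Rosenblatt, 1974). Kellerhals, Monod, and Rørdam (2013) prove that a finitely generated group fails to be supramenable if and only if the free group on two generators admits an injective Lipschitz map into it.

**Corollary 2.** *Let the network be a Cayley graph of a group with respect to a finite generating set, with arcs in both directions. The conditions of Corollary 1 hold if and only if the group is supramenable.*

**Proof.** Suppose that the graph contains $(L,d)$-pyramids for one $L$ and all $d$. Translate their roots to the identity. A diagonal argument gives an infinite binary tree with branches of length at most $L$. The free group maps into this tree injectively and with bounded stretch, using two levels for each letter of a reduced word.

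Conversely, restrict an injective $N$-Lipschitz map of the free group to the positive words. These form a binary tree. Applying (1) along it with $\theta=1/8$ gives vectors of squared norm at most
$$\theta^2\sum_{i\ge0}(1+\theta)^{2i}2^{-i}<1.$$
So there are certificates of every depth, and by Lemma 2 the graph is not flat. ∎

For example, the lamplighter group is amenable, but it contains a free semigroup on two generators and so is not supramenable. On its Cayley graphs, no assignment of radically uncoupled rules makes every player's expected regret uniformly small at any date in all two-action games.

## References

1. Babichenko, Y., 2012. "Completely uncoupled dynamics and Nash equilibria," *Games and Economic Behavior*, **76**, 1–14.
2. Babichenko, Y., and A. Rubinstein, 2017. "Communication complexity of approximate Nash equilibria," *Proceedings of STOC*; arXiv:1608.06580.
3. Benjamini, I., and O. Schramm, 1997. "Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant," *Geometric and Functional Analysis*, **7**, 403–419.
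4. Foster, D. P., and H. P. Young, 2006. "Regret testing: learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, **1**, 341–367. Earlier version, 2004: "Regret testing: a simple payoff-based procedure for learning Nash equilibrium."
5. Germano, F., and G. Lugosi, 2007. "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, **60**, 135–154.
6. Hart, S., and Y. Mansour, 2010. "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, **69**, 107–126.
7. Hart, S., and A. Mas-Colell, 2006. "Stochastic uncoupled dynamics and Nash equilibrium," *Games and Economic Behavior*, **57**, 286–303.
8. Hirvonen, J., L. Schmid, K. Chatterjee, and S. Schmid, 2021. "Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory," arXiv:2102.13457.
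9. Hutchcroft, T., O. Rospuskova, and O. Tamuz, 2026. "Local coordination and the geometry of social networks," arXiv:2602.12571.
10. Kellerhals, J., N. Monod, and M. Rørdam, 2013. "Non-supramenable groups acting on locally compact spaces," *Documenta Mathematica*, **18**, 1597–1626.
11. Kleinberg, J., and É. Tardos, 2002. "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *Journal of the ACM*, **49**, 616–639.
12. Linial, N., and M. Saks, 1993. "Low diameter graph decompositions," *Combinatorica*, **13**, 441–454.
13. O'Donnell, R., 2014. *Analysis of Boolean Functions*. Cambridge University Press.
14. Rosenblatt, J. M., 1974. "Invariant measures and growth conditions," *Transactions of the American Mathematical Society*, **193**, 33–53.
15. Simon, R. S., and G. Tomkowicz, 2018. "A Bayesian game without ε-equilibria," *Israel Journal of Mathematics*, **227**; arXiv:1702.02090.
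16. Young, H. P., 2009. "Learning by trial and error," *Games and Economic Behavior*, **65**, 626–643.
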